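\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb, mathrsfs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\AA}{\mathcal{A}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\renewcommand{\SS}{\mathscr{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\UCb}{{\rm UC}_{\rm b}}
\newcommand{\Cb}{{\rm C}_{\rm b}}
\newcommand{\dd}{{\rm d}}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\ep}{\varepsilon}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
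\newcommand{\si}{\sigma}
\newcommand{\ph}{\varphi}
\newcommand{\om}{\omega}
\newcommand{\De}{\Delta}
\newcommand{\Ga}{\Gamma}
\newcommand{\La}{\Lambda}
\newcommand{\Om}{\Omega}

\begin{document}

\title[Upper envelopes and classical solutions]{Upper envelopes of L\'evy semigroups of different orders and classical solutions to nonlocal Bellman equations}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the upper envelope of a family of pure jump L\'evy semigroups on $\R^d$ whose generators may have different orders. The small jumps are assumed to be symmetric, with densities that are uniformly comparable to mixtures of stable densities with indices in a fixed interval $[a,b]\subset(0,2)$, and the remaining jumps have bounded intensity. We prove that, for every bounded uniformly continuous initial value and all positive times, the envelope satisfies the Bellman equation at every point, with absolutely convergent integrals, and that its time derivative is H\"older continuous. Neither smallness of $b-a$ nor regularity of the densities is required. This is a result of Evans-Krylov type for equations that need not be uniformly elliptic of any order. We also show that, for $d\geq 2$ and $a<b$, linear equations with variable coefficients in the same class admit no a priori modulus of continuity. The main theorem applies, in particular, to stable processes with an uncertain index of stability.

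\smallskip
\noindent \emph{Key words:} Semigroup envelope, nonlocal Bellman equation, classical solution, Evans-Krylov theorem, variable order, nonlinear L\'evy process

\smallskip
\noindent \emph{AMS 2020 Subject Classification:} 47H20; 35R11; 35B65; 60G51
\end{abstract}

\maketitle

\section{Introduction}

Suppose that a quantity is modelled by a rotationally symmetric stable process, and that its index of stability is only known to lie in a certain range. A dynamically consistent worst case analysis then leads to a control problem in which the index may be changed at any time, and to the Bellman equation
\begin{equation}\label{eq:stable}
 \partial_t u(t,x)=\sup_{\al\in \La}-(-\De)^\al u(t,x)\quad\text{for }t>0\text{ and }x\in \R^d,\qquad u(0)=u_0,
\end{equation}
where $\La\subset (0,1)$ is compact. This equation appears in Nendel and R\"ockner \cite[Example 7.3]{NR}. Building on Nisio \cite{Nisio} and Denk et al.\ \cite{DKN1}, they construct the least upper bound $\SS$ of a family $(S_\la)_{\la\in\La}$ of linear Feller semigroups, and they show that it yields viscosity solutions to
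\begin{equation}\label{eq:HJB}
 \partial_t u(t)=\AA u(t):=\sup_{\la\in\La}A_\la u(t),\qquad u(0)=u_0,
\end{equation}
where $A_\la$ is the generator of $S_\la$.

Each of the linear semigroups behind \eqref{eq:stable} does much more: it turns an arbitrary initial value into a classical solution. It is natural to ask whether the envelope inherits this property. For general families the answer is negative, and not even the domain of the generator needs to be invariant, cf.\ Denk et al.\ \cite{DKN2}. For this reason, the theory of convex semigroups usually relies on viscosity solutions or on weaker notions of a generator, cf.\ Blessing et al.\ \cite{BDKN}. In the present paper, we give a positive answer for \eqref{eq:stable} and for a large convex class of jump generators of different orders.\\

Classical solvability of Bellman equations is the subject of the theorem of Evans \cite{Evans} and Krylov \cite{Krylov}. Its nonlocal version is due to Caffarelli and Silvestre \cite{CS}. It was extended to rough kernels by Serra \cite{Serra}, and to parabolic equations by Chang-Lara and D\'avila \cite{CD}, Chang-Lara and Kriventsov \cite{CK}, and Dong and Zhang \cite{DZ}, among others. Kim and Lee \cite{KL} replace the power kernel by a more general profile. In these works, all kernels in the family are comparable to \emph{one} kernel, so that a H\"older estimate for the linearised equation is available.

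For operators of different orders much less is known. Abels and Kassmann \cite{AK} treat stationary Bellman equations for two nonlocal operators by variational methods. The closest results known to us are those of Cabr\'e et al.\ \cite[Theorem 1.9]{CDV}, who prove interior Lipschitz and one-sided second derivative bounds for elliptic equations built from finitely many mixtures of fractional Laplacians, and of Ros-Oton et al.\ \cite{RTW}, who prove semiconvexity estimates for more general kernels, also in parabolic problems. To the best of our knowledge, it was not known whether the solution to \eqref{eq:stable} is differentiable in time for a general compact set $\La$.

The difficulty is that \eqref{eq:stable} has no parabolic scaling. If the orders range from $a$ to $b$, then the time needed to travel a small distance $r$ can be anything between $r^b$ and $r^a$, depending on the control. After rescaling according to the highest order, the other operators vanish, and one is left with a degenerate equation of obstacle type, cf.\ Caffarelli and Figalli \cite{CF}.\\

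Throughout, we fix $d\in \N$, $0<a\leq b<2$, $\Ga\geq 1$, and a nonempty index set $\La$. We write $B_r(x)$ for the open ball in $\R^d$, $B_r:=B_r(0)$, and $|B|$ for the Lebesgue measure of a set $B$. The space $\UCb$ of bounded uniformly continuous functions $\R^d\to \R$ carries the supremum norm, and $\Cb^k$ consists of the functions with bounded continuous derivatives up to order $k$. Let
\[
 \de f(x,z):=f(x+z)+f(x-z)-2f(x).
\]
For $\la\in\La$, let $S_\la$ be the convolution semigroup generated by
\begin{equation}\label{eq:gen}
 A_\la f(x):=\frac12\int_{B_1}\de f(x,z)K_\la(z)\,\dd z+\int_{\R^d}\big(f(x+z)-f(x)\big)\,m_\la(\dd z).
\end{equation}
We work under the following assumptions.
\begin{enumerate}
 \item[(K1)] $K_\la$ is an even Borel function, and there is a probability measure $\mu_\la$ on $[a,b]$ such that, for $0<|z|<1$,
 \[
  \Ga^{-1}k_\la(z)\leq K_\la(z)\leq \Ga k_\la(z),\quad\text{where }k_\la(z):=\int_{[a,b]}\frac{\mu_\la(\dd\al)}{|z|^{d+\al}}.
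 \]
 \item[(K2)] $m_\la$ is a nonnegative Borel measure with $m_\la(\R^d)\leq \Ga$.
\end{enumerate}
The measures $\mu_\la$ are unrelated to each other, so two kernels of the family need not be comparable.

Our main result, Theorem \ref{main}, says that, under (K1) and (K2), the function $u(t)=\SS(t)u_0$ satisfies \eqref{eq:HJB} at every point of $(0,\infty)\times\R^d$ for every $u_0\in\UCb$. All integrals converge absolutely, and
\[
 |\partial_tu(t,x)-\partial_tu(s,y)|\leq C_\tau\|u_0\|_\infty\big(|t-s|+|x-y|\big)^\ga\quad\text{for }s,t\geq\tau>0.
\]
Here, $\ga>0$ depends only on $d,a,b,\Ga$, and $C_\tau$ depends, in addition, on $\tau$. Hence $\SS$ is a differentiable semigroup: for $t>0$, the operator $\SS(t)$ maps $\UCb$ into the domain of the generator.

Let us be precise about the scope of this result. It concerns translation invariant equations on the whole space, and the order $2$ is excluded. We prove H\"older continuity of the supremum $\AA u(t)$. The individual functions $A_\la u(t)$ are shown to be bounded, but we do not claim that those of highest order are continuous when $a<b$.\\

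The proof has three steps. We first show that $u$ is semiconvex in space and in time. The tools for this step are classical: splitting off a compound Poisson part as in Schilling et al.\ \cite{SSW}, perturbing the jumps as in Bismut \cite{Bismut}, and comparing three processes that are driven by the same control. The second step contains the main new idea. Around each point $x$, we find a positive proportion of dyadic balls such that $\AA u(t)$ is at most slightly larger than $\big(\AA u(t)\big)(x)$ on half of each ball. The balls are selected for all orders at once, by means of an elementary lemma on sequences. Finally, semiconvexity in time turns the parabolic inequality for $\partial_t u$ into an elliptic one, which is insensitive to the different time scales. On the selected balls, we apply to it a growth lemma that is adapted from Silvestre \cite{Silvestre}.

The paper is organised as follows. Semiconvexity in space and in time are proved in Sections \ref{sec:space} and \ref{sec:time}. Section \ref{sec:scales} contains the selection of scales, and Section \ref{sec:classical} the main theorem. In Section \ref{sec:linear}, we show that there is no corresponding estimate for linear equations with variable coefficients if $d\geq 2$ and $a<b$. Examples are given in Section \ref{sec:ex}.

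\section{The semigroup envelope and semiconvexity in space}\label{sec:space}

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d,a,b,\Ga$ and may change from line to line. For $f\in\UCb$, $h\geq0$, and a partition $\pi=\{0=t_0<\ldots<t_n=t\}$ of $[0,t]$, let
\[
 \EE_hf:=\sup_{\la\in\La}S_\la(h)f,\quad \EE_\pi f:=\EE_{t_1-t_0}\cdots\EE_{t_n-t_{n-1}}f,\quad \SS(t)f:=\sup_\pi\EE_\pi f,
\]
with pointwise suprema. We use the following facts from \cite[Section 2 and Example 7.2]{NR}, which hold for every family of L\'evy triplets that is bounded in the usual sense. The operators $\EE_\pi$ and $\SS(t)$ are monotone sublinear contractions of $\UCb$ that commute with the addition of constants. The family $\SS$ is a strongly continuous semigroup, and
\begin{equation}\label{eq:smoothgen}
 \lim_{h\searrow0}\bigg\|\frac{\SS(h)\ph-\ph}{h}-\AA\ph\bigg\|_\infty=0\quad\text{for all }\ph\in\Cb^\infty.
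\end{equation}
Moreover, a telescoping sum over the intervals of $\pi$ gives
\begin{equation}\label{eq:tele}
 \|\SS(h)\ph-\ph\|_\infty\leq h\sup_{\la\in\La}\|A_\la\ph\|_\infty\quad\text{for all }\ph\in\Cb^\infty.
\end{equation}
For $r\in(0,1]$, let $\psi_\la(r):=\int r^{-\al}\mu_\la(\dd\al)$. By (K1),
\begin{equation}\label{eq:psi}
 r^{-a}\leq\psi_\la(r)\leq r^{-b}\quad\text{and}\quad\int_{B_1}\min\Big\{1,\frac{|z|^2}{r^2}\Big\}K_\la(z)\,\dd z\leq C\psi_\la(r).
\end{equation}
From now on, $A_\la f(x)$ always denotes the right-hand side of \eqref{eq:gen}, and $\AA f(x)$ its supremum over $\la\in\La$.

\begin{lemma}\label{lem:cons}
 Let $f\in\UCb$ and $x\in\R^d$. Assume that there are $p\in\R^d$ and $M\geq0$ with $|f(x+z)-f(x)-p\cdot z|\leq M|z|^2$ for all $z\in B_1$. Then,
 \[
  \limsup_{h\searrow0}\frac{\big(\SS(h)f\big)(x)-f(x)}{h}\leq\AA f(x).
 \]
\end{lemma}

\begin{proof}
 We may assume that $x=0$ and $f(0)=0$. For $\rho\in(0,\frac12)$, choose $f_\rho\in\Cb^\infty$ with $f\leq f_\rho\leq f+\rho^2$, and a smooth function $\chi\colon\R^d\to[0,1]$ with $\chi=1$ on $B_\rho$ and $\chi=0$ outside $B_{2\rho}$. Let
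 \[
  \ph(z):=\chi(z)\big(p\cdot z+M|z|^2\big)+\big(1-\chi(z)\big)f_\rho(z).
 \]
 Then, $0\leq\ph(z)-f(z)\leq(8M+1)\min\{|z|^2,\rho^2\}$ for all $z\in\R^d$. By monotonicity and \eqref{eq:smoothgen}, the limit superior is at most $\AA\ph(0)$. By \eqref{eq:psi} and (K2), $\AA\ph(0)\leq\AA f(0)+C(M+1)\rho^{2-b}$. It remains to let $\rho\to0$.
\end{proof}

For $f\in\UCb$, we denote by $[f]\in[0,\infty]$ the smallest number $M\geq0$ with $\de f(x,z)\geq-M|z|^2$ for all $x,z\in\R^d$, i.e.\ for which $f+\frac M2|\cdot|^2$ is convex. If $[f]<\infty$, then $A_\la f(x)$ is well-defined in $(-\infty,\infty]$, and it is bounded below by $-C([f]+\|f\|_\infty)$. Moreover, at each $x$, there is some $p$ with $f(x+z)\geq f(x)+p\cdot z-\frac12[f]|z|^2$ for all $z$. Optimising over $z$ gives a bound for $|p|$, and therefore
\begin{equation}\label{eq:lip}
 |f(x)-f(y)|\leq2\sqrt{[f]\,\|f\|_\infty}\,|x-y|\quad\text{for all }x,y\in\R^d.
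\end{equation}

\begin{proposition}\label{prop:space}
 For all $u_0\in\UCb$ and $t>0$,
 \[
  [\SS(t)u_0]\leq C\min\{t,1\}^{-2/a}\|u_0\|_\infty.
 \]
\end{proposition}

\begin{proof}
 Fix a smooth even probability density $\varrho$ with support in $B_1$, and let $\varrho_r:=r^{-d}\varrho(\cdot/r)$ for $r\in(0,1]$. Since $K_\la(z)\geq\Ga^{-1}|z|^{-d-a}$, there is a constant $c_0\in(0,1]$ with $\theta\varrho_r\leq K_\la$ for $\theta:=c_0r^{-a}$. We may thus split off a compound Poisson semigroup with rate $\theta$ and jump density $\varrho_r$. This gives probability measures $\nu$ and $\nu'$, depending on $\la$, $h$, and $r$, with
 \[
  S_\la(h)f=e^{-\theta h}\nu*f+(1-e^{-\theta h})\nu'*\varrho_r*f\quad\text{for all }f\in\UCb.
 \]
 An upper bound for $[\,\cdot\,]$ is preserved under convolution with a probability measure and under pointwise suprema. Hence,
 \[
  [\EE_hf]\leq e^{-\theta h}[f]+(1-e^{-\theta h})Cr^{-2}\|f\|_\infty.
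 \]
 Iterating along a partition and taking the supremum, we get
 \begin{equation}\label{eq:onescale}
  [\SS(t)f]\leq e^{-\theta t}[f]+Cr^{-2}\|f\|_\infty.
 \end{equation}
 Now, let $u_0\in\Cb^2$, $u(t):=\SS(t)u_0$, and $t\in(0,1]$. Choose $N\geq1$ with $e^{-N}=2^{-1-2/a}$, and $r$ with $r^a=c_0t/(2N)$. By \eqref{eq:onescale},
 \[
  t^{2/a}[u(t)]\leq\tfrac12(t/2)^{2/a}[u(t/2)]+C\|u_0\|_\infty.
 \]
 The map $t\mapsto[u(t)]$ is nonincreasing, and $[u_0]<\infty$. Taking the supremum over $t\in(0,1]$ thus proves the claim for $u_0\in\Cb^2$. The general case follows by uniform approximation.
\end{proof}

\section{Semiconvexity in time}\label{sec:time}

For a single stable semigroup, a change of the time scale is the same as a dilation of space. For different orders, no common dilation exists. Instead, we dilate each small jump separately. Let $\ep_0:=(4\Ga^2)^{-1}$.

\begin{lemma}\label{lem:coupling}
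 Let $\la\in\La$, $h>0$, and $\ep\in(0,\ep_0]$. Then, there exist random vectors $\xi,\xi^+,\xi^-$ and a Poisson variable $N$ with mean $\Ga h$, on a common probability space, with the following properties.
 \begin{enumerate}
  \item[(i)] For all $f\in\UCb$ and $x\in\R^d$, we have $\E[f(x+\xi)]=\big(S_\la(h)f\big)(x)$ and
  \[
   \E\big[(1\pm\ep)^Ne^{\mp\ep\Ga h}f(x+\xi^\pm)\big]=\big(S_\la((1\pm\ep)h)f\big)(x).
  \]
  \item[(ii)] The vectors $\xi^\pm-\xi$ are centred, and
  \[
   \E|\xi^\pm-\xi|^2\leq C\ep^2h,\qquad\E|\xi^++\xi^--2\xi|^2\leq C\ep^4h.
  \]
 \end{enumerate}
\end{lemma}

\begin{proof}
 Let $g:=K_\la/k_\la$ and $g_0:=(2\Ga)^{-1}$. For $\al\in[a,b]$, we parametrise $B_1\setminus\{0\}$ by $z=R(s)\om$, where $\om$ is a unit vector, $s\in(0,\infty)$, and $R(s):=(1+\al s)^{-1/\al}$. Then, $|z|^{-d-\al}\,\dd z=\dd s\,\dd\om$. For fixed $\al$ and $\om$, let
 \[
  G(s):=\frac1{g_0}\int_0^sg\big(R(s')\om\big)\,\dd s'.
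 \]
 This function is Lipschitz with constant $2\Ga^2\leq(2\ep)^{-1}$. Hence, the equations $s^\pm\pm\ep G(s^\pm)=s$ define increasing bi-Lipschitz bijections $s\mapsto s^\pm$ of $(0,\infty)$. They map the measure $g_0\,\dd s$ to $\big(g_0\pm\ep g(R(s)\om)\big)\,\dd s$. Moreover, $\frac s2\leq s^\pm\leq2s$,
 \[
  |s^\pm-s|\leq C\ep s,\quad\text{and}\quad|s^++s^--2s|=\ep|G(s^+)-G(s^-)|\leq C\ep^2s.
 \]
 For $s'\in[\frac s2,2s]$, we have $s|R'(s')|+s^2|R''(s')|\leq CR(s)$. By Taylor's formula, the points $z^\pm:=R(s^\pm)\om$ thus satisfy
 \begin{equation}\label{eq:transport}
  |z^\pm-z|\leq C\ep|z|\quad\text{and}\quad|z^++z^--2z|\leq C\ep^2|z|.
 \end{equation}

 Consider a Poisson random measure with intensity $hg_0\,\mu_\la(\dd\al)\,\dd s\,\dd\om$, and let $Y$ and $Y^\pm$ be the compensated integrals of $z$ and $z^\pm$. These are centred infinitely divisible vectors with the symmetric L\'evy densities $hg_0k_\la$ and $h(g_0k_\la\pm\ep K_\la)$ on $B_1$. Independently, let $Y'$ be the centred infinitely divisible vector without Gaussian part and with L\'evy density $h(K_\la-g_0k_\la)$ on $B_1$. Again independently, let $N$ be Poisson with mean $\Ga h$, and let $Y''$ be a sum of $N$ independent vectors whose law is $m_\la/\Ga$, completed to a probability measure by an atom at zero. Define
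 \[
  \xi:=Y+Y'+Y''\quad\text{and}\quad\xi^\pm:=Y^\pm+Y'+Y''.
 \]
 The density $(1\pm\ep)^Ne^{\mp\ep\Ga h}$ changes the mean of the Poisson variable $N$ to $(1\pm\ep)\Ga h$ and leaves the other ingredients unchanged. This proves (i). Property (ii) follows from \eqref{eq:transport} and the isometry for compensated Poisson integrals.
\end{proof}

\begin{lemma}\label{lem:three}
 Let $f\in\UCb$ with $\|f\|_\infty\leq1$ and $[f]\leq1$. Then, for $t\in(0,1]$ and $\ep\in(0,\ep_0]$,
 \[
  \SS\big((1+\ep)t\big)f+\SS\big((1-\ep)t\big)f-2\SS(t)f\geq-C\ep^2.
 \]
\end{lemma}

\begin{proof}
 Fix $x\in\R^d$, $\eta>0$, and a partition $\pi$ of $[0,t]$ with steps $h_1,\ldots,h_n$. Let $f_n:=f$ and $f_{i-1}:=\EE_{h_i}f_i$. The open sets $\{S_\la(h_i)f_i>f_{i-1}-\eta/n\}$, $\la\in\La$, cover $\R^d$, and so do countably many of them. There is thus a countably valued Borel map $\la_i\colon\R^d\to\La$ with
 \[
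  \big(S_{\la_i(y)}(h_i)f_i\big)(y)>f_{i-1}(y)-\eta/n\quad\text{for all }y\in\R^d.
 \]
 Let $X_0=X_0^\pm:=x$, $X_i:=X_{i-1}+\xi_i$, and $X_i^\pm:=X_{i-1}^\pm+\xi_i^\pm$. Here, conditionally on the past, $(\xi_i,\xi_i^+,\xi_i^-,N_i)$ has the law from Lemma \ref{lem:coupling} with $\la=\la_i(X_{i-1})$ and $h=h_i$. We write $X:=X_n$ and $X^\pm:=X_n^\pm$. The sum $N:=N_1+\ldots+N_n$ is Poisson with mean $\Ga t$. Let $W^\pm:=(1\pm\ep)^Ne^{\mp\ep\Ga t}$. Successive conditioning and Lemma \ref{lem:coupling} (i) give
 \[
  \E[f(X)]\geq\big(\EE_\pi f\big)(x)-\eta\quad\text{and}\quad\E[W^\pm f(X^\pm)]\leq\big(\SS((1\pm\ep)t)f\big)(x).
 \]
 Since martingale increments are orthogonal, Lemma \ref{lem:coupling} (ii) yields
 \[
  \E|X^\pm-X|^2\leq C\ep^2\quad\text{and}\quad\E|X^++X^--2X|^2\leq C\ep^4.
 \]
 A direct computation shows that
 \begin{align*}
  \E(W^\pm-1)^2&=e^{\ep^2\Ga t}-1\leq C\ep^2,\\
  \E(W^++W^--2)^2&=4\cosh(\ep^2\Ga t)-4\leq C\ep^4.
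 \end{align*}
 We now write
 \begin{align*}
  &W^+f(X^+)+W^-f(X^-)-2f(X)=\big(f(X^+)+f(X^-)-2f(X)\big)\\
  &\qquad+\sum_\pm(W^\pm-1)\big(f(X^\pm)-f(X)\big)+(W^++W^--2)f(X).
 \end{align*}
 By \eqref{eq:lip}, $f$ is Lipschitz with constant $2$. The first term on the right is therefore at least $-|X^+-X|^2-2|X^++X^--2X|$. By the Cauchy-Schwarz inequality, all three terms have an expectation of at least $-C\ep^2$. Letting $\eta\to0$ and taking the supremum over $\pi$ completes the proof.
\end{proof}

\begin{proposition}\label{prop:time}
 For every $\tau>0$, there is a constant $C_\tau$, depending only on $d,a,b,\Ga,\tau$, such that the following holds for $u_0\in\UCb$ with $\|u_0\|_\infty\leq1$ and $u(t):=\SS(t)u_0$. For each $x\in\R^d$, the map $t\mapsto u(t,x)+C_\tau t^2$ is convex on $[\tau,\infty)$, and $t\mapsto u(t,x)$ is Lipschitz on $[\tau,\infty)$ with constant $C_\tau$.
\end{proposition}

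\begin{proof}
 We may assume that $\tau\leq1$. Let $t\geq\tau$. By Proposition \ref{prop:space}, Lemma \ref{lem:three} applies, with time horizon $\tau/2$, to a multiple of $u(t-\tau/2)$ with a factor independent of $t$ and $u_0$. Hence,
 \[
  u(t+s)+u(t-s)-2u(t)\geq-C_\tau s^2\quad\text{for }0<s\leq\ep_0\tau/2.
 \]
 As $u$ is continuous, this proves the first claim. The second claim follows from the first one, with $\tau/2$ in place of $\tau$, since $|u|\leq1$.
\end{proof}

\section{Selection of scales}\label{sec:scales}

Let $(E_i)_{i\geq0}$ be a sequence of nonnegative numbers. For $\al\geq0$ and $j\geq0$, we define
\begin{equation}\label{eq:pnz}
\begin{gathered}
 p_j(\al):=\sum_{i\leq j}2^{i-j}2^{i\al}E_i,\qquad n_j(\al):=\sum_{i>j}2^{i\al}E_i,\\
 Z(\al):=\sum_{i\geq0}2^{i\al}E_i,
\end{gathered}
\end{equation}
where the value $\infty$ is allowed. Below, $E_i$ will measure the convexity of a function at a point on the scale $2^{-i}$. When the point is moved by about $2^{-j}$, an operator of order $\al$ typically gains at most a multiple of $p_j(\al)$, and it loses a multiple of $n_j(\al)$. The next lemma provides many scales on which the net gain is small for all orders simultaneously.

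\begin{lemma}\label{lem:seq}
 For every $M\geq1$, there exist $\si\in(0,1]$ and $N_0\in\N$ with the following property. For every nonnegative sequence $(E_i)_{i\geq0}$ and every $J\in\N$, there are at least $J/2$ integers $j\in[J,N_0J)$ such that
 \begin{equation}\label{eq:good}
  Mp_j(\al)\leq n_j(\al)+M2^{-\si J}Z(\al)\quad\text{for all }\al\in[0,2].
 \end{equation}
\end{lemma}

\begin{proof}
 We call $j$ \emph{balanced} for $\al$ if $Mp_j(\al)\leq n_j(\al)$. For $s\geq0$,
 \begin{equation}\label{eq:shift}
  p_j(\al+s)\leq2^{js}p_j(\al)\quad\text{and}\quad n_j(\al+s)\geq2^{js}n_j(\al).
 \end{equation}
 An integer that is balanced for $\al$ is therefore balanced for all larger orders. Let
 \[
  R_j(\al):=p_j(\al)+n_j(\al)=\sum_{i\geq0}\min\{1,2^{i-j}\}2^{i\al}E_i\leq Z(\al).
 \]
 Then, $R_{j+1}(\al)=\frac12p_j(\al)+n_j(\al)\leq R_j(\al)$. Define $\si$ by $2^{-12\si}=1-\frac1{2M+2}$. If $j$ is not balanced for $\al$, then $0<Z(\al)<\infty$ and $R_j(\al)<(M+1)p_j(\al)$, so that
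 \begin{equation}\label{eq:decay}
  R_{j+1}(\al)\leq2^{-12\si}R_j(\al).
 \end{equation}
 Furthermore,
 \begin{equation}\label{eq:mono}
  \frac{R_j(\al)}{Z(\al)}\leq\frac{R_j(\be)}{Z(\be)}\quad\text{if }0\leq\al\leq\be\text{ and }0<Z(\be)<\infty.
 \end{equation}
 Indeed, the functions $i\mapsto\min\{1,2^{i-j}\}$ and $i\mapsto2^{i(\be-\al)}$ are nondecreasing, and thus have a nonnegative covariance under the probability weights $2^{i\al}E_i/Z(\al)$.

 Let $\ell:=\lceil2/\si\rceil$, $J_k:=2^kJ$, and $I_k:=\{J_k,\ldots,2J_k-1\}$. Let $k$ be the smallest element of $\{0,\ldots,\ell\}$ such that at least half of the elements of $I_k$ are balanced for $k\si$. If there is no such element, let $k:=\ell+1$.

 If $k=0$, then \eqref{eq:good} holds for at least half of $I_0$. Otherwise, let $\be:=(k-1)\si$. More than $J_k/4$ elements of $I_{k-1}$ are not balanced for $\be$. By \eqref{eq:decay}, it follows that $R_j(\be)\leq2^{-3\si J_k}Z(\be)$ for all $j\in I_k$. For such $j$ and $\al\leq\be$, \eqref{eq:mono} gives
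 \[
  p_j(\al)\leq R_j(\al)\leq2^{-3\si J_k}Z(\al).
 \]
 For $\be\leq\al\leq k\si$, \eqref{eq:shift} and the monotonicity of $Z$ give
 \[
  p_j(\al)\leq2^{2\si J_k}p_j(\be)\leq2^{-\si J_k}Z(\al).
 \]
 So the inequality in \eqref{eq:good} holds for all $j\in I_k$ and $\al\leq k\si$. If $k=\ell+1$, this covers all $\al\in[0,2]$. If $k\leq\ell$, then at least half of the elements of $I_k$ are balanced for all $\al\geq k\si$. The claim follows with $N_0:=2^{\ell+2}$.
\end{proof}

In the sequel, let $r_i:=2^{2-i}$ for $i\geq0$.

\begin{proposition}\label{prop:scales}
 There exist $\si\in(0,1]$, $N_0\in\N$, and $C_0>0$, depending only on $d,a,b,\Ga$, with the following property. Let $f\in\UCb$ and $x\in\R^d$ with $\|f\|_\infty\leq1$, $[f]\leq1$, and $\AA f(x)\leq1$, and let $J\geq3$ be an integer. Then, for at least $J/2$ integers $j\in[J,N_0J)$, there is a Borel set $G_j\subset B_{r_j}(x)$ with $|G_j|\geq\frac12|B_{r_j}|$ and
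 \[
  \AA f(y)\leq\AA f(x)+C_02^{-\si J}\quad\text{for all }y\in G_j.
 \]
\end{proposition}

\begin{proof}
 We may assume that $x=0$. Subtracting an affine function from $f+\frac12|\cdot|^2$, we obtain a convex function $\ph\geq0$ with $\ph(0)=0$ and $\de\ph(y,z)=\de f(y,z)+|z|^2\geq0$. We use the notation \eqref{eq:pnz} with
 \[
  E_i:=\sup_{|z|\leq r_i}\de\ph(0,z)\leq20.
 \]
 Note that $0\leq\ph\leq E_i$ on $B_{r_i}$. By convexity, $\ph$ is Lipschitz with constant $E_i/r_{i+1}$ on $B_{r_{i+1}}$. We derive three estimates, which are uniform in $\al\in[a,b]$.

 First, the function $\de\ph(0,\cdot)$ is convex, nonnegative, and nondecreasing along rays from the origin. By Jensen's inequality, $E_i$ is at most $2^d$ times its average over $B_{r_{i-1}}$, and hence at most $2^d$ times its average over $B_{r_{i-1}}\setminus B_{r_i}$. Summing over $i>j$, we get
 \begin{equation}\label{eq:est1}
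  \int_{B_{r_j}}\frac{\de\ph(0,z)}{|z|^{d+\al}}\,\dd z\geq c\,n_j(\al)\quad\text{for }j\geq2.
 \end{equation}
 Since $r_2=1$ and $A_\la f(0)\leq1$, it follows from (K1) and (K2) that
 \begin{equation}\label{eq:Zbound}
  \int Z(\al)\,\mu_\la(\dd\al)\leq C\quad\text{for all }\la\in\La.
 \end{equation}

 Secondly, let $j\geq3$, $y\in B_{r_j}$, and $z\in B_{r_i}\setminus B_{r_{i+1}}$ with $2\leq i<j$. The points $0$, $y$, $\pm z$, and $y\pm z$ belong to $B_{r_{i-1}}$, so that $|\de\ph(y,z)-\de\ph(0,z)|\leq4r_jE_{i-2}/r_{i-1}$. Summing over $i$, we get
 \begin{equation}\label{eq:est2}
  \int_{B_1\setminus B_{r_j}}\frac{|\de\ph(y,z)-\de\ph(0,z)|}{|z|^{d+\al}}\,\dd z\leq Cp_j(\al).
 \end{equation}

 Thirdly, let $r:=r_j$. Choose a smooth function $\zeta\geq0$ with $\zeta=1$ on $B_r$, $\zeta=0$ outside $B_{2r}$, and $\|D^2\zeta\|_\infty\leq Cr^{-2}$. For $z\in B_r$,
 \begin{align*}
  \int_{B_r}\de\ph(y,z)\,\dd y&\leq\int\zeta(y)\de\ph(y,z)\,\dd y\\
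  &=\int_{B_{3r}}\ph(y)\de\zeta(y,z)\,\dd y\leq C|z|^2r^{d-2}E_{j-2}.
 \end{align*}
 We integrate this against $|z|^{-d-b}$ over $B_r$, using $b<2$. By Markov's inequality, there is a Borel set $G_j\subset B_r$ with $|G_j|\geq\frac12|B_r|$ on which $\int_{B_r}\de\ph(y,z)|z|^{-d-b}\,\dd z\leq Cr^{-b}E_{j-2}$. Since $|z|^{-\al}\leq r^{b-\al}|z|^{-b}$ on $B_r$, the same set works for every order:
 \begin{equation}\label{eq:est3}
  \int_{B_{r_j}}\frac{\de\ph(y,z)}{|z|^{d+\al}}\,\dd z\leq Cr_j^{-\al}E_{j-2}\leq Cp_j(\al)\quad\text{for all }y\in G_j.
 \end{equation}

 By \eqref{eq:lip}, the second integral in \eqref{eq:gen} is Lipschitz in $x$ with constant $4\Ga$. Combining this with \eqref{eq:est1}, \eqref{eq:est2}, \eqref{eq:est3}, and (K1), we find a constant $M\geq1$, depending only on $d,a,b,\Ga$, such that
 \begin{equation}\label{eq:key}
  A_\la f(y)\leq A_\la f(0)+c\int\big(Mp_j(\al)-n_j(\al)\big)\,\mu_\la(\dd\al)+Cr_j
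 \end{equation}
 for all $j\geq3$, $y\in G_j$, and $\la\in\La$. For the integers $j$ given by Lemma \ref{lem:seq}, the integral is at most $C2^{-\si J}$ by \eqref{eq:Zbound}. Taking the supremum over $\la\in\La$ completes the proof.
\end{proof}

\section{Classical solutions}\label{sec:classical}

We start with a growth lemma. Its proof follows the method of Silvestre \cite{Silvestre}. All comparisons are made for one operator at a time, which is why different orders do no harm.

\begin{lemma}\label{lem:growth}
 There exist $\ka\in(0,a/2]$ and $C_1\geq1$, depending only on $d,a,b,\Ga$, with the following property. Let $w\in\UCb$ with $\sup w-\inf w\leq1$ and $\SS(h)w\geq w-h$ for all $h>0$. Let $x\in\R^d$, $r\in(0,\frac12]$, and $H\geq C_1r^a$. Assume that
 \begin{enumerate}
  \item[(i)] $w\leq H$ on $B_r(x)$, and $w(y)\leq H(2|y-x|/r)^\ka$ for $y\notin B_r(x)$,
  \item[(ii)] $|\{w\leq0\}\cap B_r(x)|\geq\frac13|B_r|$.
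 \end{enumerate}
 Then, $w\leq2^{-\ka}H$ on $B_{r/2}(x)$.
\end{lemma}

\begin{proof}
 We may assume that $x=0$. Let $\theta:=1-2^{-\ka}\leq\frac12$. Fix a smooth function $\be\colon\R^d\to[0,1]$ with $\be=1$ on $B_{1/2}$ and support in $B_{3/4}$, and let $\be_r:=\be(\cdot/r)$. Suppose that the conclusion fails. Then, the maximum $m$ of $w+\theta H\be_r$ over $\overline{B_r}$ exceeds $H$, and it is attained at some $y\in B_{3r/4}$.

 Let $\chi\colon\R^d\to[0,1]$ be smooth, equal to $1$ near $y$, and supported in a small ball around $y$ inside $B_r$. Define
 \[
  v:=\chi(m-\theta H\be_r)+(1-\chi)w\quad\text{and}\quad V:=v+\theta H\be_r.
 \]
 If the ball is small enough, then $\sup v-\inf v\leq2$, and the set $G:=\{v\leq0\}\cap B_r$ has measure at least $\frac14|B_r|$. We have $v\geq w$ and $v(y)=w(y)$, and $v$ is smooth near $y$. Thus $\big(\SS(h)v\big)(y)\geq v(y)-h$, and Lemma \ref{lem:cons} gives $\AA v(y)\geq-1$.

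 On the other hand, $V=m$ near $y$, $V\leq m$ on $B_r$, and $V\leq m-\frac H2$ on $G$. If $y+z\in G$, then $|z|<2r\leq1$ and $K_\la(z)\geq cr^{-d}\psi_\la(r)$. If $y+z\notin B_r$, then $|z|\geq r/4$ and $V(y+z)-m\leq H\big((2+2|z|/r)^\ka-1\big)$. Since $K_\la$ is even, we obtain
 \[
  \frac12\int_{B_1}\de V(y,z)K_\la(z)\,\dd z\leq\big(-c+\Ga\eta(\ka)\big)H\psi_\la(r),
 \]
 where
 \[
  \eta(\ka):=\int_{|z|\geq1/4}\frac{(2+2|z|)^\ka-1}{\min\{|z|^{d+a},|z|^{d+b}\}}\,\dd z\to0\quad\text{as }\ka\to0.
 \]
 Together with \eqref{eq:psi} and (K2), this shows that
 \[
  A_\la v(y)\leq\big(-c+\Ga\eta(\ka)+C\theta\big)H\psi_\la(r)+2\Ga\quad\text{for all }\la\in\La.
 \]
 We fix $\ka$ so small that the bracket is at most $-c/2$. As $H\psi_\la(r)\geq C_1$, a sufficiently large $C_1$ leads to $\AA v(y)\leq-2$, which is a contradiction.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
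 Assume {\rm(K1)} and {\rm(K2)}. There exists $\ga\in(0,1)$, depending only on $d,a,b,\Ga$, such that the following holds for every $u_0\in\UCb$ and $u(t):=\SS(t)u_0$.
 \begin{enumerate}
  \item[a)] We have $u\in{\rm C}^1\big((0,\infty);\UCb\big)$. For all $t>0$ and $x\in\R^d$, the integrals defining $\big(A_\la u(t)\big)(x)$ converge absolutely for every $\la\in\La$, and
  \begin{equation}\label{eq:classical}
   \partial_tu(t,x)=\sup_{\la\in\La}\big(A_\la u(t)\big)(x).
  \end{equation}
  \item[b)] For every $\tau>0$, there is a constant $C_\tau$, depending only on $d,a,b,\Ga,\tau$, such that, for all $s,t\geq\tau$ and $x,y\in\R^d$,
  \begin{gather*}
   |\partial_tu(t,x)|+\sup_{\la\in\La}\int_{B_1}\big|\de u(t)(x,z)\big|K_\la(z)\,\dd z\leq C_\tau\|u_0\|_\infty,\\
   |\partial_tu(t,x)-\partial_tu(s,y)|\leq C_\tau\|u_0\|_\infty\big(|t-s|+|x-y|\big)^\ga.
  \end{gather*}
  \item[c)] The function $u$ is the only element of ${\rm C}\big([0,\infty);\UCb\big)$ with initial value $u_0$ that is differentiable in $t$ and satisfies \eqref{eq:classical}, with absolutely convergent integrals, at every point of $(0,\infty)\times\R^d$.
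 \end{enumerate}
\end{theorem}

\begin{proof}
 Fix $\tau>0$. For $s>0$, let $q_s(t):=\big(u(t+s)-u(t)\big)/s$. By positive homogeneity, it is enough to prove a) and b) on $[\tau,\infty)$ when $\|u_0\|_\infty$ is bounded by a small constant that depends only on $d,a,b,\Ga,\tau$. By Propositions \ref{prop:space} and \ref{prop:time}, we may thus assume that $t\mapsto u(t,x)+t^2/2$ is convex on $[\tau,\infty)$, and that
 \[
  \|u(t)\|_\infty\leq1,\quad[u(t)]\leq1,\quad\|q_s(t)\|_\infty\leq\tfrac12\quad\text{for all }t\geq\tau\text{ and }s>0.
 \]
 Let $t\geq\tau$. By convexity, $q_s(t)+s/2$ decreases, as $s\searrow0$, to the right derivative $q(t)$ of $u$. In particular, $q(t)$ is upper semicontinuous. Convexity in time and the sublinearity of $\SS(h)$ also imply that
 \begin{equation}\label{eq:sub}
  q_s(t)-h\leq q_s(t+h)\leq\SS(h)q_s(t)\quad\text{for all }s,h>0.
 \end{equation}

 \emph{Step 1: $\AA u(t)\leq q(t)$ everywhere, with equality almost everywhere.} Let $\varrho_r$ be the mollifier from the proof of Proposition \ref{prop:space}. Since $S_\la(s)u(t)\leq u(t+s)$, we have
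 \[
  \frac{S_\la(s)\big(\varrho_r*u(t)\big)-\varrho_r*u(t)}{s}\leq\varrho_r*q_s(t).
 \]
 Letting $s\to0$ gives $A_\la\big(\varrho_r*u(t)\big)\leq\varrho_r*q(t)$. Now let $r\to0$. On the left, Fatou's lemma applies because $[\varrho_r*u(t)]\leq1$. On the right, we use upper semicontinuity. We obtain $A_\la u(t)\leq q(t)\leq\frac12$ everywhere. Since $|\de u(t)(x,z)|\leq\de u(t)(x,z)+2|z|^2$, this also proves the bound for the integrals in b). By Alexandrov's theorem, Lemma \ref{lem:cons} applies to $u(t)$ at almost every point, and it gives $q(t)\leq\AA u(t)$ at these points.

 \emph{Step 2: regularity in space.} Fix $x\in\R^d$ and an integer $J\geq3$. We apply Proposition \ref{prop:scales} to $f=u(t)$, and we call the integers that it provides \emph{good}. Let
 \[
  w:=q_s(t)-\big(\AA u(t)\big)(x)-2C_02^{-\si J}.
 \]
 By Step 1, $q_s(t)\to\AA u(t)$ almost everywhere as $s\to0$. Hence, for all sufficiently small $s$,
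 \[
  |\{w\leq0\}\cap B_{r_j}(x)|\geq\tfrac13|B_{r_j}|\quad\text{for every good }j.
 \]
 Moreover, $\sup w-\inf w\leq1$, and $\SS(h)w\geq w-h$ by \eqref{eq:sub}. Since $\AA u(t)\geq-C$, there is a constant $C_2\geq C_1$, depending only on $d,a,b,\Ga$, with $w\leq C_2$. Let $H_J:=C_2$. For $J\leq j<N_0J$, let $H_{j+1}:=2^{-\ka}H_j$ if $j$ is good, and $H_{j+1}:=H_j$ otherwise. We claim that
 \begin{equation}\label{eq:iter}
  w\leq H_j\quad\text{on }B_{r_j}(x)\quad\text{for }J\leq j\leq N_0J.
 \end{equation}
 This is clear for $j=J$. Assume that it holds up to some $j<N_0J$. If $j$ is not good, there is nothing to prove for $j+1$, so let $j$ be good. For $J\leq i\leq j$, we have $H_i\leq(r_i/r_j)^\ka H_j$. Using \eqref{eq:iter} on the annuli $B_{r_i}(x)\setminus B_{r_{i+1}}(x)$, and $w\leq H_J$ outside $B_{r_J}(x)$, we see that condition (i) of Lemma \ref{lem:growth} holds with $r=r_j$ and $H=H_j$. Also, $H_j\geq C_12^{-\ka(j-J)}\geq C_1r_j^a$. The lemma thus gives \eqref{eq:iter} for $j+1$.

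 There are at least $J/2$ good integers, so $H_{N_0J}\leq C_22^{-\ka J/2}$. Letting $s\to0$, we find that
 \[
  q(t,y)\leq\big(\AA u(t)\big)(x)+2C_02^{-\si J}+C_22^{-\ka J/2}\quad\text{if }|y-x|<r_{N_0J}.
 \]
 Let $\ga_0:=\min\{\si,\ka/2\}/N_0$. Since $J\geq3$ was arbitrary, and both $q(t)$ and $\AA u(t)$ are bounded, it follows that
 \[
  q(t,y)\leq\big(\AA u(t)\big)(x)+C|x-y|^{\ga_0}\quad\text{for all }x,y\in\R^d.
 \]
 The choice $y=x$ and Step 1 show that $q(t)=\AA u(t)$ everywhere. Consequently,
 \begin{equation}\label{eq:holderx}
  |q(t,x)-q(t,y)|\leq C|x-y|^{\ga_0}\quad\text{for all }x,y\in\R^d.
 \end{equation}

 \emph{Step 3: regularity in time.} Let $x\in\R^d$, $h\in(0,1]$, and $r:=h^{1/3}$. Choose a smooth function $\chi\colon\R^d\to[0,1]$ with $\chi(x)=0$, $\chi=1$ outside $B_r(x)$, and $\|D^2\chi\|_\infty\leq Cr^{-2}$. By \eqref{eq:holderx} and Dini's theorem, $q_s(t)\to q(t)$ uniformly on $B_r(x)$. Therefore,
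 \[
  q_s(t)\leq q(t,x)+Cr^{\ga_0}+\chi\quad\text{on }\R^d
 \]
 for all small $s$. We apply $\SS(h)$, use \eqref{eq:sub} and \eqref{eq:tele}, and let $s\to0$. This gives
 \[
  -h\leq q(t+h,x)-q(t,x)\leq Cr^{\ga_0}+Chr^{-2}\leq Ch^{\ga_0/3}.
 \]
 So the right derivative $q$ is bounded and uniformly H\"older continuous on $[\tau,\infty)\times\R^d$. As $u$ is Lipschitz in time, it is the integral of $q$. This proves a) and b) with $\ga:=\ga_0/3$.

 \emph{Step 4: uniqueness.} Let $v$ be the difference of two solutions as in c). Then, $v(0)=0$ and $\partial_tv\leq\AA v$ pointwise. Suppose that, for some $T,\ep>0$, the supremum $m$ of $v(t,x)-\ep t$ over $[0,T]\times\R^d$ is positive. Let $\eta\in(0,m/2)$, and choose a point $(t_0,x_0)$ at which this function exceeds $m-\eta$. With $\be$ as in the proof of Lemma \ref{lem:growth}, the function $v(t,x)-\ep t+2\eta\be(x-x_0)$ attains its maximum over $[0,T]\times\R^d$ at a point with $t>0$. At this point, $\ep\leq\partial_tv\leq\AA v\leq C\eta$, which is impossible for small $\eta$. Hence $v\leq0$, and $v=0$ by symmetry.
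\end{proof}

\begin{remark}
 If $a=b$, the proof also recovers the usual spatial estimate of Evans-Krylov type for our solutions. With the normalisation used above, \eqref{eq:key} and \eqref{eq:holderx} imply that $n_j(a)\leq Mp_j(a)+Cr_j^{\ga_0}$ for all $j\geq3$. In the notation of Lemma \ref{lem:seq}, this gives $R_{j+1}(a)\leq2^{-12\si}R_j(a)+Cr_j^{\ga_0}$. Thus $R_j(a)$ decays geometrically, and $|\de u(t)(x,z)|\leq C|z|^{a+\ga'}$ for $z\in B_1$ and some $\ga'>0$.
\end{remark}

\section{Comparison with linear equations}\label{sec:linear}

For equations of a fixed order, H\"older continuity of $\partial_tu$ is obtained by viewing it as a solution to a linear equation whose coefficients depend on $(t,x)$ in an unknown way. We now show that this route is closed for different orders. The mechanism is related to the discontinuous harmonic functions found by Barlow et al.\ \cite{BBCK} for symmetric jump processes of variable order.

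Let $Y^a$ and $Y^b$ be independent rotationally symmetric stable processes in $\R^d$ with indices $a$ and $b$. Given a continuous function $\vartheta\colon[0,T]\times\R^d\to[0,1]$ that is Lipschitz in space, uniformly in time, let $X^x$ be the solution to
\[
 \dd X^x_s=\dd Y^a_s+\vartheta(s,X^x_{s-})\,\dd Y^b_s,\qquad X^x_0=x.
\]
At each point $(s,y)$, the generator $-(-\De)^{a/2}-\vartheta(s,y)^b(-\De)^{b/2}$ satisfies (K1) and (K2) with a constant $\Ga$ that depends only on $d,a,b$.

\begin{proposition}\label{prop:linear}
 Let $d\geq2$ and $a<b$. There exist $T>0$ and a Lipschitz function $g\colon\R^d\to[0,1]$ such that, for every $x\neq0$, one can find a function $\vartheta$ as above with
 \[
  \E\big[g(X^0_T)\big]-\E\big[g(X^x_T)\big]\geq\tfrac12.
 \]
\end{proposition}

\begin{proof}
 Fix $\al\in(a,b)$, and let $\rho(s):=s^{1/\al}$. The tail estimate for stable processes gives
 \[
  \P\Big(\sup_{s\leq2\tau}|Y^a_s|>\rho(\tau)\Big)\leq C\tau^{1-a/\al}\quad\text{for all }\tau>0.
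 \]
 Next, let $0<r\leq\tau^{1/b}$. The expected time that $x+Y^b$ spends in $B_{2r}$ during $[\tau,3\tau]$ is at most $C\tau^{1-d/b}r^d$, since the density of $Y_s^b$ is bounded by $Cs^{-d/b}$. By the strong Markov property and scaling, it is at least $cr^b$ times the probability of visiting $\overline{B_r}$ during $[\tau,2\tau]$. With $r=4\rho(2\tau)$, we get, for small $\tau$ and uniformly in $x$,
 \[
  \P\big(|x+Y^b_s|\leq4\rho(s)\text{ for some }s\in[\tau,2\tau]\big)\leq C\tau^{(1/\al-1/b)(d-b)}.
 \]
 Both bounds are summable over $\tau=2^{-n}T$, $n\in\N$. We can thus choose $T>0$, independently of $x$, such that each of the events
 \begin{align*}
  \Om_1&:=\big\{|Y^a_s|\leq\rho(s)\text{ for all }s\in(0,T]\big\},\\
  \Om_2&:=\big\{|x+Y^b_s|>4\rho(s)\text{ for all }s\in(0,T]\big\}
 \end{align*}
 has probability at least $\frac9{10}$. On $\Om_1\cap\Om_2$, the process $Y:=x+Y^a+Y^b$ satisfies $|Y_s|>3\rho(s)$ on $(0,T]$. As $Y$ is right-continuous and $Y_0=x\neq0$, there is some $\eta>0$ such that
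 \[
  \Om_3:=\big\{|Y_s|\geq2\rho(s)+\eta\text{ for all }s\in[0,T]\big\}
 \]
 has probability at least $\frac34$. Let $\vartheta(s,y):=\min\big\{1,(|y|-2\rho(s))^+/\eta\big\}$. By pathwise uniqueness, $X^0=Y^a$ on $\Om_1$, and $X^x=Y$ on $\Om_3$. It remains to choose $g$ with $g=1$ on $\overline{B_{\rho(T)}}$ and $g=0$ outside $B_{2\rho(T)}$.
\end{proof}

\section{Examples}\label{sec:ex}

\begin{example}[Stable processes with an uncertain index]
 Let $\La$ be a nonempty subset of $(0,1)$ with $\al_0:=\inf\La>0$ and $\al_1:=\sup\La<1$, and let $A_\al:=-(-\De)^\al$. Then, (K1) and (K2) hold with $a=2\al_0$ and $b=2\al_1$, where $\mu_\al$ is the Dirac measure at $2\al$, and $m_\al$ is the part of the L\'evy measure outside $B_1$. By Theorem \ref{main}, the viscosity solution to \eqref{eq:stable} from \cite[Example 7.3]{NR} solves the equation at every point, and $\partial_tu$ is H\"older continuous for positive times.

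 Moreover, \eqref{eq:Zbound} shows that $|\de u(t)(x,z)|\leq C_\tau\|u_0\|_\infty|z|^{2\al_1}$ for $t\geq\tau$ and $z\in B_1$. Together with \eqref{eq:lip}, this yields
 \[
  |\de u(t)(x,z)-\de u(t)(y,z)|\leq C_\tau\|u_0\|_\infty\min\big\{|z|^{2\al_1},|x-y|\big\}.
 \]
 Hence, $(-\De)^\al u(t)$ is H\"older continuous for every $\al<\al_1$. For $\La=[\al_0,\al_1)$ and $t>0$, the operator $\SS(t)$ therefore maps $\UCb$ into the class $\DD$ that serves as the class of test functions in \cite[Section 4]{NR}.
\end{example}

\begin{example}[Tempered and mixed stable processes]
 Consider symmetric pure jump L\'evy processes with L\'evy densities
 \[
  z\mapsto g_\la(z)e^{-\theta_\la|z|}\int_{[a,b]}\frac{\mu_\la(\dd\al)}{|z|^{d+\al}}.
 \]
 Here, the $\mu_\la$ are arbitrary probability measures on $[a,b]$, the rates $\theta_\la\geq0$ are bounded, and the $g_\la$ are even Borel functions with values in a fixed compact subset of $(0,\infty)$. Then, (K1) and (K2) are satisfied. Theorem \ref{main} thus covers simultaneous uncertainty in the activity of the small jumps, in their angular distribution, and in the decay of the tails. The corresponding nonlinear L\'evy processes in the sense of \cite{DKN1} have differentiable transition semigroups.
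\end{example}

\end{document}
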